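# The Optimal Trade-off Between Secret Key and Accuracy in Differentially Private Strongly Convex Optimization over Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much secret key $n$ agents need in order to optimize more accurately than independent privacy noise allows. The costs are smooth and strongly convex, the solution is public, and privacy is pure $\epsilon$-differential privacy for bounded changes of one agent's gradient. Suppose that a trusted offline dealer supplies $k$ bits of key entropy per agent and per coordinate for the entire run. For fixed dimension, curvature bounds and privacy parameters, we prove that the minimax mean square error is $\Theta(4^{-k}/n+1/n^2)$, uniformly in $n$ and $k$. The lower bound covers all interactive protocols and assumes privacy only against an eavesdropper. The matching algorithm also resists every passive coalition of agents. For each fixed $k$, we identify the exact leading constant as $n\to\infty$. For $\epsilon\le1$, $k\ge1$ and $n\ge4^k\kappa^5\log^2n$, where $\kappa$ is the condition number, the bounds match within an absolute factor in every dimension.

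## I. Introduction

Agents that solve an optimization problem together exchange states and gradients, from which an observer may reconstruct their data [2]. Xie, Liu and Chai [1] compare three families of defenses, based on differential privacy (DP), encryption, and correlated randomness. In their experiments DP is inexpensive but loses accuracy. The other two families retain accuracy by relying on secrets shared among the agents. This raises a quantitative question: how much accuracy does one bit of shared secret buy?

DP-based methods perturb the messages with independent noise [3], [4]. The method of [1] lowers the noise by lowering the sensitivity of the messages. There is a limit to this approach. Without shared secrets, even averaging has mean square error of order $1/n$ [5], [6], whereas a trusted curator attains $1/n^2$.

Encryption-based methods avoid that limit by encrypting every iteration [7], [8]. Their cost has motivated hybrids that encrypt only selected parameters [9]. The communication needed for curator-level accuracy under secure aggregation of bounded vectors is studied in [10].

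Correlated randomness-based methods add masks that cancel across the network [11]. Combined with DP, masks from a dealer or from pairwise secrets can reach curator-level accuracy for sums [12]–[14] and for learning [15]. Minimal key sizes are known for perfect secrecy [16], for exact secure summation [17], and for ciphers with distortion criteria [18]. Those results do not allow for free plaintext messages protected by DP.

To our knowledge, the trade-off between key length and accuracy under DP has not been determined. A lower bound must cover arbitrary interaction and arbitrary reuse of the key. An algorithm must avoid paying for a full key at every iteration. Our contributions are as follows.

1) *A limit on the value of a key bit.* For every protocol with a public output that is private against an eavesdropper, a key rate $k$ lowers the keyless error scale by a factor of at most $O_\epsilon(4^k)$ (Theorem 2).

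2) *A matching algorithm and the exact constant.* With an offline dealer, one keyed gradient per agent attains the optimal order $4^{-k}/n+1/n^2$ when the other parameters are fixed (Theorem 3). Thus $\frac12\log n-O(1)$ bits per coordinate are necessary and sufficient for the curator's rate. A variant is optimal in every dimension in the range stated in the abstract. For fixed $k$, the leading constant is the least distortion of a private noise vector described with $k$ bits per coordinate (Theorem 4).

3) *Where the key should be placed.* When coordinatewise curvature bounds are known, water-filling on the flattest coordinates is optimal up to a constant as $n\to\infty$ (Theorem 5). Against an eavesdropper alone, pairwise keys on a spanning tree replace the dealer, with an overhead determined by the tree (Proposition 1).

Several tools come from earlier work. Conditional independence given a transcript is standard in distributed privacy [6], [19], and the minimum-entropy property of Laplace noise appears in [20]. Geometric privacy budgets are used in [1], [3]. Correcting an anchor gradient by sampled differences is due to [21], and the low sensitivity of such differences is exploited in [22]. Random rounding with discrete noise is used in [23], and our dithered quantizer is that of [24].

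Section II states the model and Section III gives the algorithm. Sections IV and V analyze privacy and accuracy. Section VI treats the placement of the key, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $[n]=\{1,\dots,n\}$. The logarithm $\log$, entropy $H$, differential entropy $h$ and mutual information $I$ are in base 2. $\mathrm{Lap}(\theta)$ has independent Laplace coordinates of scale $\theta$. The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem parameters, but not on $n$.

## II. Problem Formulation

There are $n\ge2$ agents, and agent $i$ holds $f_i:\mathbb R^p\to\mathbb R$. They seek the minimizer $x^*$ of $f=\frac1n\sum_if_i$.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $L$ and $\mu$ public. We write $\kappa=L/\mu$.

**Assumption 2.** The communication graph, which may be directed, is strongly connected.

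An agent can therefore *publish* a message by having it relayed to everyone. Plaintext communication is not charged. We assume no bound on the gradients, their heterogeneity, or $\|x^*\|$.

**Definition 1 (Adjacency [1], [4]).** Two problems are adjacent at $i$ if they differ only in $f_i$ and $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|_1\le\delta$.

**Definition 2 (Protocol and key rate).** Independently of the problem, a dealer draws a public variable $W$ and discrete keys $S=(S_1,\dots,S_n)$ from any joint law. It gives $S_i$ to agent $i$ and takes no further part. Agents also have unlimited independent private coins.

Each message is a measurable function of its sender's cost, key and coins, of $W$, and of the earlier messages. The next sender is determined by $W$ and the earlier messages. The transcript $T$ consists of $W$ and all messages, of which there may be countably many. The output $\hat x$ is a function of $T$. The protocol has *key rate at most $k$* if
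$$H(S\mid W)\le npk .$$

**Definition 3 (Privacy).** The view against agent $i$ consists of $T$ and the keys and coins of all other agents. A protocol is *$\epsilon$-DP* if, for every $i$ and all problems adjacent at $i$, the probabilities of any event in this view differ by a factor of at most $e^\epsilon$. It is *$\epsilon$-DP against eavesdroppers* if this holds for events in $T$.

The accuracy of a protocol is $d=\sup\mathbb E\|\hat x-x^*\|^2$, the supremum being over all problems satisfying Assumption 1. Let $d^*(n,k)$ be the infimum of $d$ over $\epsilon$-DP protocols of key rate at most $k$. We use two noise scales,
$$\nu=\frac\delta\epsilon,\qquad \underline\nu=\frac{\delta}{e^\epsilon-1}.$$
They satisfy $\nu/2\le\underline\nu\le\nu$ for $\epsilon\le1$, and $\underline\nu/\nu\to1$ as $\epsilon\to0$.

**Remark 1.** The stronger notion in Definition 3 is the threat model of [1], whose algorithm has $k=0$. Pre-shared cancelling masks are keys. A $B$-bit message on a secure link can be simulated with a $B$-bit one-time pad. The model thus measures all three families in the same unit.

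## III. Algorithm Design

### A. Keyed Averaging

The routine $\mathrm{Avg}(J,a_i,\theta,r)$ estimates the mean of vectors $a_i$ held by a set $J$ of $m$ agents. Here $\theta$ is a noise scale and $r\ge0$ is a key allowance. Coordinates are treated independently, so we describe one.

If $r<4$, each member publishes $a_i+\mathrm{Lap}(\theta)$, and the output is the mean of the messages.

If $r\ge4$, put $\beta=2^{3-r}$ and $\Delta=\theta(e^{2\beta}-1)$. Let $G_\beta(z)=\tanh(\beta/2)e^{-\beta|z|}$ for $z\in\mathbb Z$.

1. The dealer draws $\zeta$ and $c_i$, $i\in J$, independently from $G_\beta$. It gives $c_i$ to agent $i$, publishes $u=\zeta+\sum_{i\in J}c_i$, and discards $\zeta$.
2. Agent $i$ privately draws $U_i$ uniformly from $[0,1)$ and publishes $y_i=\lfloor a_i/\Delta+U_i\rfloor+c_i$.
3. The output is $\frac\Delta m\big(\sum_{i\in J}y_i-u\big)$.

The mask is only as wide as ordinary privacy noise. Its entropy is therefore independent of the size of $a_i$.

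### B. The Optimization Algorithm

Fix $\eta\in(0,1/4]$, allowances $r,r'\ge0$, and a committee size $m\in[n]$. Define
$$q=1-\frac1{4\kappa},\qquad w_t^N=(1-q)q^{N-t},\qquad \sigma^2=\frac{2p\nu^2}{\eta^2n}.$$
Note that $\sum_{t=1}^Nw_t^N\le1$. Every call below uses independent randomness.

**Algorithm 1.**

*Stage 1 (approach the solution without key).* Compute $g=\mathrm{Avg}([n],\nabla f_i(0),\nu/\eta,0)$ and set $N=\lceil\kappa\ln(1+\|g\|^2/\sigma^2)\rceil$. From $z_0=0$, iterate
$$z_t=z_{t-1}-\frac1L\,\mathrm{Avg}\Big([n],\nabla f_i(z_{t-1}),\frac{\nu}{\eta w_t^N},0\Big),\qquad t=1,\dots,N.$$
Put $z=z_N$.

*Stage 2 (release one keyed gradient).* Compute
$$\tilde g=\mathrm{Avg}\Big([n],\nabla f_i(z),\frac{\nu}{1-3\eta},r\Big).$$
Set $R=\|\tilde g\|/\mu$ and $s=\min\{2\delta,2\sqrt p\,LR\}$. If $R=0$, output $z$.

*Stage 3 (finish with gradient differences).* Let $N'=\lceil\kappa\ln(2m)\rceil$, and let $\Pi$ be the projection onto the ball of radius $R$ around $z$. The dealer has published independent uniformly random sets $J_t\subseteq[n]$ of sizes $m_t=\lceil mq^{N'-t}\rceil$. From $x_0=z$, iterate for $t=1,\dots,N'$:
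$$
\begin{aligned}
\hat a_t&=\mathrm{Avg}\Big(J_t,\ \nabla f_i(x_{t-1})-\nabla f_i(z),\ \frac{s}{\eta\epsilon w_t^{N'}},\ r'\Big),\\
x_t&=\Pi\big(x_{t-1}-(\tilde g+\hat a_t)/L\big).
\end{aligned}
$$
Output $\hat x=x_{N'}$.

The masks and the number of keyed calls prepared do not depend on the data, so the dealer works entirely in advance.

### C. Related Methods

Refreshing cancelling noise at every iteration, as in [15], multiplies the shared randomness by the length of the run. Algorithm 1 spends its main key once, at a point already close to $x^*$.

The remaining gradient differences are small, which can be used in two ways. In low dimension their sensitivity $s$ is small, so they need no key. In high dimension their sampling variance is still small, so a small committee with longer keys can report them.

## IV. Differential Privacy

**Lemma 1.** The routine $\mathrm{Avg}(J,a_i,\theta,r)$ with $|J|=m$ has the following properties.

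(a) It is unbiased, with variance at most $512\,\theta^2(4^{-r}/m+1/m^2)$ per coordinate. For $r=0$ the variance is $2\theta^2/m$.

(b) Each member's key has entropy at most $r$ per coordinate.

(c) Replacing $a_i$ by $a_i'$ changes the law of the view against $i$ by a factor of at most $\exp(\|a_i-a_i'\|_1/\theta)$.

*Proof.* For $r<4$ these are properties of the Laplace mechanism. Let $r\ge4$, so that $\beta\le1/2$ and $\Delta\le4\beta\theta$.

(a) The masks cancel. Each rounding is unbiased with variance at most $1/4$, and $\operatorname{Var}\zeta=1/(2\sinh^2(\beta/2))\le2/\beta^2$. The variance is therefore at most $\theta^2(256\cdot4^{-r}/m+32/m^2)$.

(b) In nats, $G_\beta$ has entropy
$$\ln\coth(\beta/2)+\beta/\sinh\beta\le\ln(1+2/\beta)+1\le\ln(8/\beta)=r\ln2.$$

(c) Condition on the other agents' keys and coins. The view then reduces to $(y_i,c_i+\zeta)$. If agent $i$ rounds to $\ell$, this pair equals $(y,w)$ with probability
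$$P_\ell=G_\beta(y-\ell)\,G_\beta(w-y+\ell).$$
Hence $P_{\ell+1}/P_\ell\in[e^{-2\beta},e^{2\beta}]$. When $a_i/\Delta=\ell+\tau$ with $\tau\in[0,1]$, the probability is $(1-\tau)P_\ell+\tau P_{\ell+1}$. Its logarithm is Lipschitz in $a_i$ with constant $(e^{2\beta}-1)/\Delta=1/\theta$. Multiply over coordinates. ∎

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is $\epsilon$-DP, and
$$H(S\mid W)\le npr+6\kappa mpr'.$$

*Proof.* Order the view by calls, placing each call's setup with that call. Given the earlier calls, the query points and $N,R,s$ agree for two adjacent problems.

In Stages 1 and 2 the affected input changes by at most $\delta$ in $\ell_1$. In Stage 3 it changes by at most $2\delta$, by adjacency. It also changes by at most $2\sqrt p\,LR$, because both versions have Euclidean norm at most $LR$. By Lemma 1(c), the total privacy loss along every view is at most
$$\eta\epsilon+\eta\epsilon\sum_tw_t^N+(1-3\eta)\epsilon+\eta\epsilon\sum_tw_t^{N'}\le\epsilon .$$
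The key bound follows from Lemma 1(b) and $\sum_tm_t\le4\kappa m+N'\le6\kappa m$. ∎

## V. Accuracy

### A. Fundamental Lemmas

The proofs of the following lemmas are in the Appendix. The first reduces optimization to the single release in Stage 2.

**Lemma 2.** Let Stage 2 use any routine whose error $\xi=\tilde g-\nabla f(z)$ satisfies $\mathbb E\|\xi\|^2\le\mathcal E$. Define $x^\circ$ by $\nabla f(x^\circ)=-\xi$. Then
$$\mathbb E\|x^\circ-x^*\|^2\le\frac{\mathcal E}{\mu^2},\qquad \mathbb ER^2\le\frac{40\kappa^3\sigma^2+2\mathcal E}{\mu^2},\tag{1}$$
$$\mathbb E\|\hat x-x^\circ\|^2\le\frac{2\kappa\,\mathbb ER^2}{m}+\frac{C\kappa p\,\mathbb Es^2}{\mu^2\eta^2\epsilon^2}\Big(\frac{4^{-r'}}m+\frac1{m^2}\Big).\tag{2}$$
In particular, if $m=n$, $r'=0$, $\eta$ is fixed and $\mathcal E=O(1/n)$, then $\mathbb E\|\hat x-x^\circ\|^2=O(1/n^2)$.

Call a density $\psi$ *$\epsilon$-flat* if, for every $v$ with $\|v\|_1\le\delta$, we have $\psi(z+v)\le e^\epsilon\psi(z)$ for almost all $z$.

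The lower bounds use the random problem
$$f_i(x)=\tfrac\mu2\|x\|^2-b_i^Tx,\qquad b_i\sim\mathrm{Lap}(\delta/\epsilon_0)\ \text{independent},\tag{3}$$
where $\epsilon_0>0$ will tend to zero. Its solution is $x^*=\sum_ib_i/(n\mu)$. Write $v_{ij}=\mathbb E\operatorname{Var}(b_{ij}\mid T,S)$.

**Lemma 3.** Run any protocol on (3).

(a) Given $(T,S)$, the agents' pairs of input and coins are independent. Consequently $n^2\mu^2d\ge\sum_{i,j}v_{ij}$.

(b) If the protocol is $\epsilon$-DP against eavesdroppers, then $b_{ij}$ is $(\epsilon+\epsilon_0)$-flat given $T$ and any collection of other entries of $b$.

(c) If the protocol is $\epsilon$-DP, then $b_i$ is $(\epsilon+\epsilon_0)$-flat given $T$ and the other keys $S_{-i}$.

**Lemma 4.** An $\epsilon$-flat density on $\mathbb R$ has differential entropy at least $\log(2e\underline\nu)$.

To state the exact constant, define
$$D_\epsilon(k)=\inf\ \mathbb E\big\|Z-\mathbb E[Z\mid Q,V]\big\|^2.\tag{4}$$
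The infimum is over triples $(Z,Q,V)$ in which $Z\in\mathbb R^p$ is square integrable and $\epsilon$-flat given $V$, and $Q$ is discrete with $H(Q\mid V)\le pk$. One may read $Z$ as privacy noise, $Q$ as its description, and $V$ as public randomness.

**Lemma 5.** $D_\epsilon(k)$ is convex and nonincreasing in $k$, and continuous in $\epsilon>0$. Moreover, $D_\epsilon(k)\le\frac{\pi e}{6}\cdot2p\nu^24^{-k}$.

### B. Main Results

Privacy leaves an eavesdropper uncertain about every input. Accuracy forces most of that uncertainty to disappear once the key is revealed. The key must be long enough to account for the difference.

**Theorem 2 (Lower bound).** For all $n,p,\epsilon$ and $k\ge0$, every protocol of key rate at most $k$ that is $\epsilon$-DP against eavesdroppers satisfies
$$d\ \ge\ \frac{2e}{\pi}\cdot\frac{p\underline\nu^2}{\mu^2}\,\max\Big\{\frac{4^{-k}}n,\ \frac1{n^2}\Big\}.$$

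*Proof.* Use (3) and put $\nu_0=\delta/(e^{\epsilon+\epsilon_0}-1)$. Order the pairs $(i,j)$, and let $b_<$ denote the entries preceding $b_{ij}$. Define
$$k_{ij}=I(b_{ij};S\mid T,b_<)\ge0.$$
By the chain rule,
$$\sum_{i,j}k_{ij}=I(b;S\mid T)\le H(S\mid W)\le npk.\tag{5}$$

Lemmas 3(b) and 4 give $h(b_{ij}\mid T,b_<)\ge\log(2e\nu_0)$. The Gaussian maximum-entropy bound gives $h(b_{ij}\mid T,S,b_<)\le\frac12\log(2\pi e\,v_{ij})$. Subtracting, we obtain
$$v_{ij}\ge\frac{2e}\pi\,\nu_0^2\,4^{-k_{ij}}.\tag{6}$$
By (5) and Jensen's inequality, $\sum v_{ij}\ge\frac{2e}\pi np\nu_0^24^{-k}$. Lemma 3(a) now gives the first term, with $\nu_0$ in place of $\underline\nu$.

For the second term, the output depends only on $T$, so
$$n^2\mu^2d\ge\sum_j\mathbb E\operatorname{Var}(b_{1j}\mid T,b_2,\dots,b_n).$$
The same two entropy bounds show that each summand is at least $\frac{2e}\pi\nu_0^2$. Let $\epsilon_0\to0$. ∎

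**Remark 2.** The first term extends in two ways.

- *Private outputs.* Suppose that agent 1 forms its estimate privately from its own cost, key and coins. Lemma 3(a) still gives $n^2\mu^2d\ge\sum_{i\ge2,j}v_{ij}$. The bound holds with $(n-1)n^{-2}4^{-nk/(n-1)}$ in place of the maximum.
- *Ideal keystreams.* Suppose that $S$ is an arbitrarily large secret table, of which the agents adaptively read at most $npk$ bits in total. Given $b$, $W$ and the coins, $T$ takes at most $2^{npk}$ values. Hence $I(b;S\mid T)\le I(T;S\mid b,W,\text{coins})\le npk$, which is all that the proof needs.

**Theorem 3 (Upper bounds).** Under Assumptions 1 and 2, the following hold.

(a) For every $k\ge0$,
$$d^*(n,k)\le C\,\frac{p\nu^2}{\mu^2}\cdot\frac{4^{-k}}n+\frac{C'}{n^2},$$
where $C'$ depends only on $p,\mu,L,\epsilon,\delta$.

(b) For every $k\ge1$,
$$d^*(n,k)\le C\,\frac{p\nu^2}{\mu^2}\Big(\frac{4^{-k}}n+\frac{\kappa^5\log^2n}{n^2}\Big).$$

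*Proof.* Run Algorithm 1 with $\eta=1/4$. By Lemma 1 we may take $\mathcal E=Cp\nu^2(4^{-r}/n+1/n^2)$. By (1),
$$\mathbb E\|\hat x-x^*\|^2\le2\mathcal E/\mu^2+2\,\mathbb E\|\hat x-x^\circ\|^2.$$

For (a), take $r=k$, $m=n$ and $r'=0$. Theorem 1 gives privacy and key rate at most $k$. Since $\mathcal E=O(1/n)$ uniformly in $k$, the last assertion of Lemma 2 completes the bound.

For (b), take
$$r=k-1,\qquad m=\Big\lceil\frac{n}{6\kappa\log n}\Big\rceil,\qquad r'=\tfrac12\log m.$$
If $m=1$, Stage 3 uses no key. Otherwise $m\le n/(3\kappa\log n)$, and Stage 3 uses at most $3\kappa mp\log m\le np$ bits. In both cases the key rate is at most $k$.

By (1), $\mathbb ER^2\le C\kappa^3p\nu^2/(n\mu^2)$. Using $s\le2\delta$ in (2) gives
$$\mathbb E\|\hat x-x^\circ\|^2\le C\frac{p\nu^2}{\mu^2}\Big(\frac{\kappa^4}{nm}+\frac\kappa{m^2}\Big)\le C\frac{p\nu^2}{\mu^2}\cdot\frac{\kappa^5\log^2n}{n^2}.\qquad∎$$

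**Corollary 1.** For fixed $p,\mu,L,\epsilon,\delta$,
$$d^*(n,k)=\Theta\Big(\frac{4^{-k}}n+\frac1{n^2}\Big)$$
uniformly in $n$ and $k$. In particular, error $O(1/n^2)$ is attainable if and only if $k\ge\frac12\log n-O(1)$.

If $\epsilon\le1$, $k\ge1$ and $n\ge4^k\kappa^5\log^2n$, then in every dimension $d^*(n,k)$ is within an absolute factor of $p\delta^24^{-k}/(n\mu^2\epsilon^2)$.

*Proof.* Combine Theorems 2 and 3. ∎

**Theorem 4 (Exact constant).** Under Assumptions 1 and 2, fix $p,\mu,L,\epsilon,\delta$ and $k\ge0$. Then $n\mu^2d^*(n,k)\ge D_\epsilon(k)$ for every $n$, and
$$\lim_{n\to\infty}n\mu^2d^*(n,k)=D_\epsilon(k).$$
The limit does not depend on $\kappa$, and it satisfies
$$\frac e\pi\cdot2p\underline\nu^24^{-k}\ \le\ D_\epsilon(k)\ \le\ \frac{\pi e}6\cdot2p\nu^24^{-k}.\tag{7}$$

*Proof. Lower bound.* Use (3) and let $k_i=H(S_i\mid T,S_{-i})/p$. Conditioning reduces entropy, so
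$$p\sum_ik_i\le\sum_iH(S_i\mid W,S_1,\dots,S_{i-1})\le npk.$$
By Lemma 3(c), the triple $(b_i,S_i,(T,S_{-i}))$ is feasible for $D_{\epsilon+\epsilon_0}(k_i)$. Lemmas 3(a) and 5 give
$$n^2\mu^2d\ge\sum_iD_{\epsilon+\epsilon_0}(k_i)\ge nD_{\epsilon+\epsilon_0}(k).$$
Let $\epsilon_0\to0$.

*Construction.* Fix $\eta<1/4$ and put $\epsilon'=(1-4\eta)\epsilon$. Choose $(Z,Q,V)$ feasible for $D_{\epsilon'}(k)$ and within $\eta$ of the infimum. Let $c=\mathbb E[Z\mid Q,V]$ and
$$\bar c=c\,\mathbf 1\{\|c\|_1\le M\}+\mathbb E\big[c\,\mathbf 1\{\|c\|_1>M\}\big].$$
Then $\mathbb E[Z-\bar c]=0$, and any two values of $\bar c$ are within $2M$ in $\ell_1$. Fix $M$ so large that $\mathbb E\|Z-\bar c\|^2\le D_{\epsilon'}(k)+2\eta$.

Run Algorithm 1 with $m=n$ and $r'=0$, replacing Stage 2's routine as follows.

1. The dealer draws independent copies $(Q_i,V_i)$ and gives $Q_i$ to agent $i$. It publishes all $V_i$ and $u=\zeta+\sum_i\bar c_i$, where $\zeta\sim\mathrm{Lap}(2M/(\eta\epsilon))$.
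2. Agent $i$ draws $Z_i$ from the law of $Z$ given $(Q_i,V_i)$ and publishes $y_i=\nabla f_i(z)+Z_i$.
3. The output is $\tilde g=(\sum_iy_i-u)/n$.

The key rate is at most $k$.

*Privacy.* Condition on $V_i$ and on the other agents' variables, and write $a=\nabla f_i(z)$. The pair $(y_i,\bar c_i+\zeta)$ has density
$$\psi(y-a\mid V_i)\ \mathbb E\big[\varphi(w-\bar c)\mid V=V_i,\ Z=y-a\big],$$
where $\psi$ and $\varphi$ are the densities of $Z$ given $V$ and of $\zeta$. An adjacent change alters the first factor by at most $e^{\epsilon'}$. It alters the second by at most $e^{\eta\epsilon}$, because all possible values of $\varphi(w-\bar c)$ are within that ratio. Stage 2 thus costs $(1-3\eta)\epsilon$, and the proof of Theorem 1 applies.

*Accuracy.* The error is $\xi=\big(\sum_i(Z_i-\bar c_i)-\zeta\big)/n$. Hence
$$\mathbb E\|\xi\|^2\le\frac{D_{\epsilon'}(k)+2\eta}{n}+\frac{\mathbb E\|\zeta\|^2}{n^2}.$$
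Lemma 2 and the triangle inequality in $L^2$ give $\limsup_nn\mu^2d^*(n,k)\le D_{\epsilon'}(k)+2\eta$. Let $\eta\to0$ and use the continuity in Lemma 5.

The bounds (7) follow from Theorem 2 and Lemma 5. ∎

**Remark 3.** As $\epsilon\to0$, the two sides of (7) differ by the factor $\pi^2/6$. In that limit, the explicit bounds determine the required key to within $0.36$ bit per coordinate.

## VI. Placement of the Key

### A. Across Coordinates

Suppose that public numbers $\mu_j\in[\mu,L]$ are such that every $f_i(x)-\frac12\sum_j\mu_jx_j^2$ is convex. Choose $\lambda\ge\min_j\mu_j$ so that the allowances
$$r_j=\tfrac12\max\{0,\log(\lambda/\mu_j)\}$$
sum to $pk$. Put $\Psi=\sum_j1/\max\{\mu_j,\lambda\}$.

**Theorem 5.** Under Assumptions 1 and 2 and this curvature condition, consider $\epsilon$-DP protocols of key rate at most $k$. The minimax value of $\mathbb E[f(\hat x)-f(x^*)]$ is at least $\frac e\pi\underline\nu^2\Psi/n$ and at most $C\nu^2\Psi/n+O(1/n^2)$.

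*Proof.* Replace the quadratic term in (3) by $\frac12\sum_j\mu_jx_j^2$. The gap equals $\frac12\sum_j(\mu_j\hat x_j-\frac1n\sum_ib_{ij})^2/\mu_j$. By conditional independence, its mean is at least $\frac1{2n^2}\sum_{i,j}v_{ij}/\mu_j$.

Relations (5) and (6) are unchanged. With $\bar k_j=\frac1n\sum_ik_{ij}$, Jensen's inequality gives the lower bound
$$\frac{e\nu_0^2}{\pi n}\sum_j\frac{4^{-\bar k_j}}{\mu_j},\qquad \bar k_j\ge0,\quad\sum_j\bar k_j\le pk.$$
The Karush–Kuhn–Tucker conditions show that this convex sum is minimized at $\bar k_j=r_j$, where it equals $\Psi$. Let $\epsilon_0\to0$.

For the upper bound, use the parameters of Theorem 3(a), with allowance $r_j$ in coordinate $j$ of Stage 2. The curvature condition and $\nabla f(x^\circ)=-\xi$ give
$$f(\hat x)-f(x^*)\le\sum_j\frac{(\partial_jf(\hat x))^2}{2\mu_j}\le\sum_j\frac{\xi_j^2}{\mu_j}+\frac{L^2}\mu\|\hat x-x^\circ\|^2.$$
Apply Lemmas 1 and 2. ∎

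The key therefore has the effect of raising every curvature below $\lambda$ to $\lambda$. Coordinates with larger curvature need no key.

### B. Across Links, Without a Dealer

Pairwise keys cannot help against a coalition of all other agents. That coalition knows $S_i$, so $k_i=0$ in the proof of Theorem 4, and $d\ge D_\epsilon(0)/(n\mu^2)$. Against an eavesdropper they do help.

Take a rooted spanning tree of an undirected network. Let $\tau_v$ be the number of vertices on the longest downward path from $v$, and let $\Gamma$ be the geometric mean of the $\tau_v$. The quantity $\Gamma$ is bounded for trees of bounded depth and for complete binary trees.

**Proposition 1.** Under Assumption 1, independent pairwise keys on the tree edges, of rate at most $k+2\log\Gamma$, attain the bound of Theorem 3(a) with $\epsilon$-DP against eavesdroppers.

*Proof.* Only Stage 2 needs to change. For $k<5$, use no key. Otherwise let $\beta=2^{3-k}$ and $\Delta=\theta(e^{3\beta}-1)\le6\beta\theta$.

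In each coordinate, a non-root vertex $v$ shares with its parent a mask drawn from $G_{\beta/\tau_v^2}$. As in Lemma 1(b), its entropy is at most $k+2\log\tau_v$. The root privately draws a mask from $G_\beta$.

Working upward, each vertex removes its children's masks and publishes the sum of the rounded inputs in its subtree, plus its own mask. The output is $\Delta/n$ times the root's message.

A unit change in one rounded input shifts only the messages on its path to the root. Since $\tau_v$ increases strictly along that path, the likelihood changes by a factor of at most $\exp(\beta+\beta\sum_{j\ge1}j^{-2})\le e^{3\beta}$. The interpolation and variance arguments of Lemma 1 now apply, and so do the proofs of Theorems 1 and 3(a). ∎

## VII. Conclusion

For smooth strongly convex costs on a large network, each bit of dealer-supplied key per agent and coordinate divides the optimal error by four, up to an overall constant, until the curator's rate is reached. To leading order, the whole optimization needs only as much key as one gradient release.

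Three questions remain open here. The first is the optimal dependence on $\kappa$ and $p$ when $n<4^k\kappa^5\log^2n$. The second is the exact cost of pairwise keys on deep trees or against partial coalitions. The third is how to reduce the plaintext traffic, which we have not charged.

## Appendix: Proofs of the Fundamental Lemmas

### A. Proof of Lemma 2

Put $\rho=1-1/\kappa$. For an $L$-smooth, $\mu$-strongly convex function, a gradient step of size $1/L$ is $\rho$-Lipschitz. Projection onto a closed convex set containing the minimizer does not increase the distance to it.

Consider $N$ such steps whose gradient errors are conditionally centered, with second moments at most $Aq^{-4(N-t)}$. Since $q^4\ge\rho$, an initial distance $R_0$ leads to mean square error at most
$$\rho^{2N}R_0^2+\frac A{L^2}\sum_{j\ge0}\rho^{2j}q^{-4j}\le\rho^{2N}R_0^2+\frac{\kappa A}{L^2}.\tag{8}$$

*Stage 1.* Condition on $g$. By Lemma 1(a), (8) applies with $A=16\kappa^2\sigma^2$. We have
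$$\rho^{2N}\le\frac{\sigma^2}{\sigma^2+\|g\|^2},\qquad\mu^2\|x^*\|^2\le2\|g\|^2+2\|g-\nabla f(0)\|^2.$$
Since $\mathbb E\|g-\nabla f(0)\|^2=\sigma^2$, it follows that $\mathbb E[\rho^{2N}]\|x^*\|^2\le4\sigma^2/\mu^2$. Hence $\mathbb E\|z-x^*\|^2\le20\kappa\sigma^2/\mu^2$.

*Stage 2.* Strong convexity gives $\|x^\circ-x^*\|\le\|\xi\|/\mu$. Also $\|\tilde g\|\le L\|z-x^*\|+\|\xi\|$. These prove (1).

*Stage 3.* Condition on the first two stages, and let $\tilde f(x)=f(x)+\xi^Tx$. Its minimizer is $x^\circ$, and
$$\nabla\tilde f(x)=\tilde g+\nabla f(x)-\nabla f(z).$$
Thus $\|x^\circ-z\|\le\|\tilde g\|/\mu=R$.

The set $J_t$ is independent of $x_{t-1}$, so $\tilde g+\hat a_t$ is conditionally unbiased for $\nabla\tilde f(x_{t-1})$. Each local difference has norm at most $LR$, so sampling contributes variance at most $L^2R^2/m_t$. By Lemma 1(a), (8) applies with
$$A=\frac{L^2R^2}m+\frac{C\kappa^2ps^2}{\eta^2\epsilon^2}\Big(\frac{4^{-r'}}m+\frac1{m^2}\Big).$$
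Since $\rho^{2N'}\le1/m$, this proves (2).

For the last assertion, use $s^2\le4pL^2R^2$ and $\mathbb ER^2=O(1/n)$. ∎

### B. Proof of Lemma 3

(a) Given $(W,S)$, the pairs of input and coins are independent. Each message is a function of one pair and of variables already conditioned on. Conditioning on it changes only that pair's factor, so the product structure persists. Martingale convergence extends this to infinite transcripts.

The output is a function of $(T,S)$, and the conditional variances of independent summands add. Finally, the worst-case error is at least the average error under (3).

(b) Let $Y$ consist of $T$ and the chosen other entries. Averaging the DP inequality over the remaining independent inputs shows that shifting $b_{ij}$ by at most $\delta$ changes the law of $Y$ by a factor of at most $e^\epsilon$. These laws are mutually absolutely continuous, so they have a jointly measurable likelihood.

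The prior density changes by at most $e^{\epsilon_0}$. Bayes' rule and Fubini's theorem give the flatness inequality for all rational shifts, for almost every $Y$. Continuity of translation in $L^1$ extends it to all admissible shifts.

(c) Apply the same argument to $b_i$, with $Y=(T,S_{-i})$. ∎

### C. Proof of Lemma 4

Let $Z$ have $\epsilon$-flat density $\psi$ and distribution function $F$. For almost all $z$,
$$1-F(z)\ge\psi(z)\int_0^\infty e^{-\epsilon\lceil v/\delta\rceil}\,dv=\underline\nu\,\psi(z).$$
The same bound holds for $F(z)$. Since $U=F(Z)$ is uniform,
$$h(Z)\ge\log\underline\nu-\mathbb E\log\min\{U,1-U\}=\log(2e\underline\nu).\qquad∎$$

### D. Proof of Lemma 5

$D_\epsilon(k)$ is clearly nonincreasing in both arguments. Convexity in $k$ follows by choosing randomly between two feasible triples and recording the choice in $V$.

*Continuity.* Fix $\gamma\in(0,1)$ and $\epsilon_0<\epsilon$. Take a triple whose conditional density $\psi$ is $(\epsilon+\epsilon_0)$-flat. With probability $\gamma$, independently of everything else, add $Y\sim\mathrm{Lap}(2\nu)$ to $Z$. This increases the distortion by $8\gamma p\nu^2$.

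The new conditional density is $(1-\gamma)\psi+\gamma\,\psi*\varphi$, where $\varphi$ is the density of $Y$. The convolution is $(\epsilon/2)$-flat. It is also at least $\omega\psi$, where $\omega=e^{-2\epsilon}\,\mathbb P[\|Y\|_1\le\delta]>0$. It therefore makes up at least a fraction $\gamma\omega$ of the mixture at almost every point.

An admissible shift thus changes the mixture by a factor of at most
$$(1-\gamma\omega)e^{\epsilon+\epsilon_0}+\gamma\omega\,e^{\epsilon/2}.$$
This is at most $e^{\epsilon-\epsilon_0}$ when $\epsilon_0$ is small enough. In that case $D_{\epsilon-\epsilon_0}(k)\le D_{\epsilon+\epsilon_0}(k)+8\gamma p\nu^2$. Since $\gamma$ is arbitrary, continuity follows.

*Upper bound.* Take $Z\sim\mathrm{Lap}(\nu)$, treat each coordinate separately, and put $\alpha=\frac{\pi e}64^{-k}$. If $\alpha\ge1$, take $Q$ constant.

Otherwise choose $\Delta$ so that $\Delta^2/12=\alpha(2\nu^2+\Delta^2/12)$. Let $V$ be uniform on $[-\Delta/2,\Delta/2)$ and independent of $Z$. Let $Q$ be the integer nearest to $(Z+V)/\Delta$.

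Then $Y=\Delta Q-V$ equals $Z$ plus an independent uniform error of variance $\Delta^2/12$. The value of $Y$ determines $(Q,V)$, and its density is $\mathbb P[Q\mid V]/\Delta$. Therefore
$$H(Q\mid V)=h(Y)-\log\Delta\le\frac12\log\frac{2\pi e\,(2\nu^2+\Delta^2/12)}{\Delta^2}=k.$$
The estimator $(1-\alpha)Y$ has mean square error $2\nu^2\alpha$. Summing over coordinates completes the proof. ∎
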